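# On the Spurious Minimizers of the Implicit Lagrangian for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit Lagrangian of a complementarity problem can have local minimizers which are not solutions, even if the mapping $F$ is monotone. We determine all local minimizers for monotone, real analytic $F$. Their natural residuals take at most $2^n$ values. For all sufficiently large values of the parameter $\alpha$, these are exactly the attained residuals which are feet of perpendiculars from the origin to the faces of a certain polyhedron. For monotone linear complementarity problems this gives an alternative: either all stationary points are solutions for large $\alpha$, or there is a half–line of spurious local minimizers for every $\alpha$. The second case occurs for every linear program with a nonempty, bounded set of primal–dual solutions. For feasible monotone linear problems, the same alternative decides whether the gradient method is globally convergent for large $\alpha$.

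**Key words.** monotone complementarity problems, implicit Lagrangian, spurious local minimizers, natural residual, gradient method.

**AMS (MOS) subject classification.** 90C33, 90C26, 65K05.

**Abbreviated title.** Spurious Minimizers of the Implicit Lagrangian.

## 1 Introduction

Given $F:\mathbb{R}^n\to\mathbb{R}^n$, the complementarity problem asks for a vector $x$ with

$$x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0. \tag{1}$$

Mangasarian and Solodov [13] showed that, for any $\alpha>1$, the solutions of (1) are the zeros of the nonnegative *implicit Lagrangian*

$$\Theta_\alpha(x):=\sum_{i=1}^n\varphi(x_i,F_i(x)), \tag{2}$$

where

$$\varphi(a,b):=ab+\frac1{2\alpha}\left(\max{}^2\{0,a-\alpha b\}-a^2+\max{}^2\{0,b-\alpha a\}-b^2\right). \tag{3}$$

We call a stationary point or local minimizer of $\Theta_\alpha$ *spurious* if it does not solve (1).

Yamashita and Fukushima [16] exclude spurious stationary points when the Jacobian $F'(x)$ is everywhere positive definite, and they show that strict monotonicity is not enough. Jiang [7] weakens the assumption to P–matrices. Facchinei and Kanzow [2] give a regularity condition which is necessary and sufficient for a given stationary point to be a solution. For the more general D–gap function, Solodov and Tseng [14] treat monotone problems on bounded sets by varying the parameters, and Li, Meng and Yang [9] obtain linear convergence under a restricted form of strong monotonicity.

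Geiger and Kanzow [3] minimized $\Theta_{1.1}$ for the Karush–Kuhn–Tucker (KKT) systems of four convex programs. Their runs ended at spurious points for the two linear complementarity problems and never for the two nonlinear ones, an observation which they left unexplained. It suggests a question which, to our knowledge, has not been asked: *where are the spurious minimizers of a monotone problem, and which of them survive every choice of $\alpha$?*

We answer this question for monotone, real analytic $F$. In Section 2, we characterize the local minimizers for each $\alpha$. The spurious ones all come from directions in which $F$ is affine and skew. Section 3 contains the main result, which describes the residuals of the local minimizers for large $\alpha$ by means of the faces of a polyhedron. In Section 4, we deduce exact criteria for monotone linear problems and for linearly constrained programs with a strongly convex analytic objective. The gradient method for monotone linear problems is analysed in Section 5. In Section 6, we return to the four test problems, and Section 7 contains some final remarks.

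## 2 The Characterization Theorem

Throughout, $\kappa:=\alpha-1/\alpha>0$, and $\varphi_a,\varphi_b$ denote the partial derivatives of $\varphi$. The gradient $\nabla\varphi$ is continuous and piecewise linear, hence globally Lipschitz continuous.

**2.1 Lemma.** *Let $r:=\min\{a,b\}$ and $s:=\max\{a,b\}$. Exactly one of the following cases occurs.*

*(i) $s\ge\max\{\alpha r,r/\alpha\}$. Then $\varphi(a,b)=\kappa r^2/2$. Moreover, $(\varphi_a,\varphi_b)=(0,\kappa r)$ if $b<a$, and $(\varphi_a,\varphi_b)=(\kappa r,0)$ otherwise.*

*(ii) $r>0$ and $s<\alpha r$. Then $\varphi_a>0$ and $\varphi_b>0$.*

*(iii) $r<0$ and $s<r/\alpha$. Then $\varphi_a<0$, $\varphi_b<0$ and $\varphi(a,b)\ge\kappa r^2/2$.*

**Proof.** By symmetry, let $b\le a$. Put $U:=a-\alpha b$ and $V:=b-\alpha a$. In case (i) we have $U\ge0\ge V$ and $\varphi=\kappa b^2/2$; here $a=b$ forces $r=0$. In case (ii) we have $U,V<0$ and $(\varphi_a,\varphi_b)=-(U,V)/\alpha$. In case (iii) we have $U,V>0$, $\varphi=\kappa b^2/2+V^2/(2\alpha)$ and $(\varphi_a,\varphi_b)=-(V,U)$. $\square$

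Let

$$r(x):=\min\{x,F(x)\},\qquad s(x):=\max\{x,F(x)\},$$

both taken componentwise. The vector $r(x)$ is the *natural residual*; it vanishes exactly at the solutions of (1). We split it as $r(x)=p(x)+m(x)$, where

$$p_i(x):=\begin{cases}F_i(x)&\text{if }F_i(x)<x_i,\\ 0&\text{otherwise.}\end{cases}$$

Thus $p_i(x)m_i(x)=0$ for all $i$. We write $\varphi_a(x)$ and $\varphi_b(x)$ for the vectors with components $\varphi_a(x_i,F_i(x))$ and $\varphi_b(x_i,F_i(x))$.

We shall repeatedly use the fact that $p^TJp=0$ implies $Jp=-J^Tp$ if the matrix $J$ is positive semidefinite. The next lemma follows from the standard argument of [16] and [3].

**2.2 Lemma.** *Let $F\in C^1(\mathbb{R}^n)$ be monotone. Then $x$ is a stationary point of $\Theta_\alpha$ if and only if*

$$s_i(x)\ge\max\{\alpha r_i(x),r_i(x)/\alpha\}\ \text{ for all } i,\qquad F'(x)^Tp(x)=-m(x). \tag{4}$$

*In this case $\varphi_a(x)=\kappa m(x)$, $\varphi_b(x)=\kappa p(x)$, $F'(x)p(x)=m(x)$ and $\Theta_\alpha(x)=\kappa\|r(x)\|^2/2$.*

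**Proof.** We have $\nabla\Theta_\alpha(x)=\varphi_a(x)+F'(x)^T\varphi_b(x)$, and therefore

$$\nabla\Theta_\alpha(x)^T\varphi_b(x)=\sum_{i=1}^n\varphi_a(x)_i\,\varphi_b(x)_i+\varphi_b(x)^TF'(x)\varphi_b(x). \tag{5}$$

All terms on the right are nonnegative. At a stationary point they vanish, so every pair $(x_i,F_i(x))$ belongs to case (i) of Lemma 2.1. Whenever all pairs belong to this case, $\nabla\Theta_\alpha(x)=\kappa(m(x)+F'(x)^Tp(x))$. This proves the equivalence. Finally, (4) gives $p(x)^TF'(x)p(x)=0$, whence $F'(x)p(x)=m(x)$. $\square$

The directions in which $F$ is affine and skew are collected in the set

$$L:=\{(p,m)\in\mathbb{R}^n\times\mathbb{R}^n \mid p^Tm=0,\ F(y+tp)=F(y)+tm\ \ \forall y\in\mathbb{R}^n,\ t\in\mathbb{R}\}.$$

**2.3 Lemma.** *Let $F$ be monotone and real analytic on $\mathbb{R}^n$.*

*(i) $L$ is a linear subspace, and every $(p,m)\in L$ satisfies*

$$p^TF(y)+m^Ty=p^TF(0)\quad\forall y\in\mathbb{R}^n. \tag{6}$$

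*(ii) If $(x-y)^T(F(x)-F(y))=0$, then $(x-y,F(x)-F(y))\in L$.*

**Proof.** (i) For $(p,m)\in L$, the expression $(y+tp)^T(F(y)+tm-F(0))$ is affine in $t$, and it is nonnegative by monotonicity. So its slope is zero, which is (6). If also $(p',m')\in L$, then (6) with $y=p'$ gives $p^Tm'+m^Tp'=0$. Hence $L$ is closed under linear combinations.

(ii) Put $p:=x-y$ and $m:=F(x)-F(y)$. For each $v\in\mathbb{R}^n$, the function

$$g_v(t):=(v-y-tp)^T(F(v)-F(y)-tm)$$

is affine in $t$. It is nonnegative at $t=0$ and $t=1$, and so on $[0,1]$. Following Minty's device, choose $v=y+tp+\varepsilon e$ with arbitrary $e$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This yields $F(y+tp)=F(y)+tm$ for $t\in[0,1]$.

By analyticity, the last identity holds for all real $t$. Therefore $g_v\ge0$ on $\mathbb{R}$, and its slope vanishes:

$$p^T(F(v)-F(y))+m^T(v-y)=0\quad\forall v\in\mathbb{R}^n.$$

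Differentiation gives $F'(v)^Tp=-m$. Consequently $p^TF'(v)p=0$ and $F'(v)p=m$ for all $v$, so that $(p,m)\in L$. $\square$

The condition which distinguishes local minimizers turns out to be

$$s_i(x)>\alpha r_i(x)\ \text{ if } r_i(x)>0,\qquad s_i(x)\ge r_i(x)/\alpha\ \text{ if } r_i(x)<0. \tag{7}$$

We state the sufficiency part separately, because it does not need monotonicity.

**2.4 Lemma.** *Let $F$ be continuous. Assume that $x$ satisfies (7) and that $p(x)^TF(y)+m(x)^Ty$ does not depend on $y$. Then $x$ is a local minimizer of $\Theta_\alpha$.*

**Proof.** Let $J:=\{i\mid r_i(x)\ne0\}$. By (7), $s_i(x)>r_i(x)$ for $i\in J$. Hence, for $y$ near $x$, we have $r_i(y)=F_i(y)$ if $p_i(x)\neq0$, and $r_i(y)=y_i$ if $m_i(x)\ne0$. It follows that

$$\sum_{i\in J}r_i(x)r_i(y)=p(x)^TF(y)+m(x)^Ty=\|r(x)\|^2.$$

The Cauchy–Schwarz inequality gives $\sum_{i\in J}r_i(y)^2\ge\|r(x)\|^2$. For $y$ near $x$ and $i\in J$, the pair $(y_i,F_i(y))$ belongs to case (i) or (iii) of Lemma 2.1. Since $\varphi\ge 0$, we obtain

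$$\Theta_\alpha(y)\ge\frac\kappa2\sum_{i\in J}r_i(y)^2\ge\frac\kappa2\|r(x)\|^2=\Theta_\alpha(x).\qquad\square$$

For the converse, we follow the derivative–free descent direction $-\varphi_b$ of [16] and [3] in continuous time.

**2.5 Theorem.** *Let $F$ be monotone and real analytic, and let $\alpha>1$. Then $x$ is a local minimizer of $\Theta_\alpha$ if and only if $(p(x),m(x))\in L$ and (7) holds.*

**Proof.** Sufficiency follows from (6) and Lemma 2.4. Let $x$ be a local minimizer, and let $y(t)$ solve

$$\dot y=-\varphi_b(y),\qquad y(0)=x.$$

The right–hand side is locally Lipschitz continuous. By (5), $\Theta_\alpha(y(t))$ is nonincreasing. Hence it is constant on some interval $[0,\delta]$, and for small $\delta>0$ all points $y(t)$, $t\in[0,\delta]$, are local minimizers. Lemma 2.2 applies to them and gives

$$\dot y=-\kappa p(y),\qquad \frac{d}{dt}F(y)=-\kappa m(y),\qquad \frac d{dt}\varphi(y_i,F_i(y))=-2\kappa^2p_i(y)m_i(y)=0.$$

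Since $\varphi(y_i,F_i(y))=\kappa r_i(y)^2/2$, the continuous function $r(y(t))$ is constant.

If $r_i(x)\ne0$, then (4) shows that $y_i-F_i(y)$ does not vanish along the curve, so it does not change sign. Thus $p(y(t))$ and $m(y(t))$ are constant, and

$$y(\delta)=x-\kappa\delta\,p(x),\qquad F(y(\delta))=F(x)-\kappa\delta\,m(x).$$

Lemma 2.3 now yields $(p(x),m(x))\in L$. Moreover, $s_i(y(\delta))=s_i(x)-\kappa\delta r_i(x)$. Applying (4) at $y(\delta)$ gives the first part of (7), and applying it at $x$ gives the second. $\square$

## 3 The Classification Theorem

In this section, $F$ is monotone and real analytic. For $(p,m)\in L$ we have $\|p+m\|^2=\|p\|^2+\|m\|^2$. Hence $(p,m)\mapsto p+m$ is a linear bijection of $L$ onto a subspace $Z\subseteq\mathbb{R}^n$. Let $z^\circ\in Z$ be the vector determined by

$$(p+m)^Tz^\circ=p^TF(0)\quad\forall(p,m)\in L.$$

We define a polyhedral cone $C$ and a polyhedron $P$ by

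$$C:=\{p+m\mid(p,m)\in L,\ p\ge0,\ m\ge0\},\qquad P:=\{w\in\mathbb{R}^n\mid z^T(w-z^\circ)\le0\ \ \forall z\in C\}.$$

Neither depends on $\alpha$. By (6), we have for all $(p,m)\in L$ and all $x,w\in\mathbb{R}^n$

$$(p+m)^T(z^\circ-w)=p^T(F(x)-w)+m^T(x-w). \tag{8}$$

Taking $w=r(x)$ shows that $r(\mathbb{R}^n)\subseteq P$.

**3.1 Definition.** A point $w\in P$ is a *foot point* of $P$ if it is the point of least norm in the affine hull of the smallest face of $P$ containing $w$.

Each face has at most one foot point in its relative interior. The normal cone of $P$ at $w$ is

$$N(w):=\{z\in C\mid z^T(w-z^\circ)=0\}.$$

Its linear span is the orthogonal complement of the direction space of the smallest face containing $w$. Consequently,

$$w\in P\text{ is a foot point}\iff w\in N(w)-N(w). \tag{9}$$

Let $R_\alpha$ be the set of residuals $r(x)$ of the local minimizers $x$ of $\Theta_\alpha$. Let $R_\infty$ be the set of those foot points of $P$ which belong to $r(\mathbb{R}^n)$. The following theorem is our main result.

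**3.2 Theorem.** *Let $F$ be monotone and real analytic.*

*(i) The set $R_\alpha$ has at most $2^n$ elements, and $R_{\alpha'}\subseteq R_\alpha$ for $1<\alpha<\alpha'$.*

*(ii) $R_\infty\subseteq R_\alpha$ for every $\alpha>1$. Each nonzero $w\in R_\infty$ is the residual of a whole half–line of local minimizers, on which $\Theta_\alpha=\kappa\|w\|^2/2$.*

*(iii) There is a number $\alpha_0\ge 1$ such that $R_\alpha=R_\infty$ for all $\alpha>\alpha_0$.*

**Proof.** Call a point $x$ *flat* if $(p(x),m(x))\in L$ and $s_i(x)>r_i(x)$ whenever $r_i(x)\ne0$. Let $R$ be the set of residuals of flat points. By Theorem 2.5, $R_\alpha\subseteq R$ for all $\alpha$.

(i) For a flat point $x$, put $B:=\{i\mid F_i(x)<x_i\}$ and

$$Z_B:=\{p+m\mid(p,m)\in L,\ p_i=0\ (i\notin B),\ m_i=0\ (i\in B)\}.$$

Then $w:=r(x)$ lies in the subspace $Z_B$, and (8) shows that $z^\circ-w$ is orthogonal to $Z_B$. So $w$ is the orthogonal projection of $z^\circ$ onto $Z_B$. Hence $R$ has at most $2^n$ elements, and

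$$w^T(w-z^\circ)=0\quad\forall w\in R. \tag{10}$$

The inclusion $R_{\alpha'}\subseteq R_\alpha$ holds since (7) becomes weaker as $\alpha$ decreases.

(ii) Let $w=r(x)$ be a foot point. By (9), $w=z^1-z^2$ with $z^j=p^j+m^j\in N(w)$, where $(p^j,m^j)\in L$ is nonnegative. Put

$$(p,m):=(p^1+p^2,m^1+m^2),\qquad(\bar p,\bar m):=(p^1-p^2,m^1-m^2),\qquad z:=p+m.$$

Both pairs belong to $L$. Since $p,m\ge0$ and $p^Tm=0$, their supports are disjoint. These supports contain those of $\bar p$ and $\bar m$, respectively, and $\bar p+\bar m=w$.

As $z\in N(w)$, equation (8) shows that $F_i(x)=w_i$ if $p_i>0$, and that $x_i=w_i$ if $m_i>0$. For $t>0$, the point $x^t:=x+tp$ has $F(x^t)=F(x)+tm$, and therefore

$$r(x^t)=w,\qquad s(x^t)=s(x)+tz,\qquad(p(x^t),m(x^t))=(\bar p,\bar m)\in L.$$

Since $z_i>0$ whenever $w_i\neq0$, the point $x^t$ satisfies (7) for all large $t$. By Theorem 2.5, it is then a local minimizer. If $w\ne0$, then $z\neq0$. This implies $p\neq0$, because $(0,m)\in L$ only for $m=0$. So these points form a half–line.

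(iii) Let $w=r(x)$ with $x$ flat, and let $X:=\{y\mid r(y)=w\}$. For $y\in X$, complementarity of $y-w$ and $F(y)-w$, and of $x-w$ and $F(x)-w$, gives

$$(y-x)^T(F(y)-F(x))=-(y-w)^T(F(x)-w)-(x-w)^T(F(y)-w)\le0.$$

By monotonicity, equality holds. Lemma 2.3 shows that $(y-x,F(y)-F(x))\in L$. Thus $X$ consists of the points $x+p$ for which $(p,m)\in L$ satisfies

$$x+p\ge w,\qquad F(x)+m\ge w,\qquad p^T(F(x)-w)+m^T(x-w)=0. \tag{11}$$

The last equation is the complementarity condition; it is linear because $p^Tm=0$ on $L$. So (11) defines a polyhedron in $L$. By (8), its recession directions are the pairs $(p,m)\in L$ with $p+m\in N(w)$. On this polyhedron, $s(x+p)=s(x)+p+m$.

We claim that $w$ is a foot point if $s_i$ is unbounded above on $X$ for every $i$ with $w_i>0$. Indeed, each such $i$ then has a recession direction with $p_i+m_i>0$. Adding these directions, we obtain $z=p+m\in N(w)$ with $z_i>0$ whenever $w_i>0$. (If there is no such index, take $z=0$.)

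If $p_i(x)>0$, then $x_i>w_i$. The last equation of (11), all of whose terms are nonnegative for this pair $(p,m)$, forces $m_i=0$, and so $p_i>0$. If $m_i(x)>0$, then $F_i(x)>w_i$ by flatness, and in the same way $m_i>0$. Hence $tp-p(x)\ge0$ and $tm-m(x)\ge0$ for large $t$, that is, $tz-w\in C$. By (10), $tz-w\in N(w)$. Now $w=tz-(tz-w)$ is a foot point by (9), which proves the claim.

Consequently, every $w\in R\setminus R_\infty$ has an index $i$ with $w_i>0$ and

$$a_w:=\sup\{s_i(y)/w_i\mid r(y)=w\}<\infty.$$

Let $\alpha_0$ be the maximum of $1$ and these finitely many numbers. For $\alpha>\alpha_0$, condition (4) shows that no stationary point has its residual in $R\setminus R_\infty$. Hence $R_\alpha\subseteq R_\infty$. $\square$

The bound in (i) is attained for $F\equiv(1,\dots,1)^T$, where $R_\infty=\{0,1\}^n$. We next single out the problems for which a large parameter removes all spurious local minimizers.

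**3.3 Corollary.** *Let $F$ be monotone and real analytic.*

*(i) If $z^\circ$ is orthogonal to $C$, then every local minimizer of $\Theta_\alpha$ solves (1) for $\alpha>\alpha_0$.*

*(ii) If $z^\circ$ is not orthogonal to $C$ and $r(\mathbb{R}^n)=P$, then $\Theta_\alpha$ has a half–line of spurious local minimizers for every $\alpha>1$.*

**Proof.** In case (i), $P$ is a cone. All of its faces contain the origin, which is therefore the only foot point. In case (ii), let $w\neq0$ be the projection of $z^\circ$ onto the linear span of $C$. Then $w\in P$ and $N(w)=C$, so $w$ is a foot point by (9). Both assertions now follow from Theorem 3.2. $\square$

**3.4 Example.** Analyticity cannot be replaced by smoothness. A nondecreasing $C^\infty$ function on $\mathbb{R}$ can be constant on infinitely many intervals in $(0,\infty)$, with different negative values. All interior points of these intervals are local minimizers, so $R_\alpha$ is infinite for every $\alpha$.

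## 4 Linear Problems and Linear Constraints

Let $F(x)=Mx+q$, where $M$ is positive semidefinite but not necessarily symmetric. Then $L=\{(u,Mu)\mid u^TMu=0\}$ and $C=\{u+Mu\mid u\in K\}$, where

$$K:=\{u\mid u\ge0,\ Mu\ge0,\ (M+M^T)u=0\}$$

is the solution set of the homogeneous problem. Moreover, $(u+Mu)^Tz^\circ=q^Tu$ for $u\in K$. In this setting, we can describe the stationary points as well.

**4.1 Theorem.** *Let $F(x)=Mx+q$ with $M$ positive semidefinite.*

*(i) We have $r(\mathbb{R}^n)=P$. For $\alpha>\alpha_0$, the residuals of the stationary points of $\Theta_\alpha$ are exactly the foot points of $P$.*

*(ii) If $q^Tu=0$ for all $u\in K$, then every stationary point of $\Theta_\alpha$ solves (1) for $\alpha>\alpha_0$.*

*(iii) Otherwise, $\Theta_\alpha$ has a half–line of spurious local minimizers for every $\alpha>1$.*

**Proof.** Let $w\in P$. By Farkas' lemma, the system $x\ge w$, $Mx+q\ge w$ is solvable if $(p+m)^Tw\le p^Tq$ for all $p,m\ge0$ with $m=-M^Tp$. Such a pair satisfies $0\le p^Tm=-p^TMp\le0$ and so belongs to $L$. The required inequality therefore follows from $w\in P$.

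The equation $r(x)=w$ is a monotone linear complementarity problem in the variable $x-w$, and we have just shown that it is feasible. Feasible problems of this type are solvable [1, Theorem 3.1.2]. Hence $r(\mathbb{R}^n)=P$.

By Lemma 2.2, every stationary point is flat in the sense of the proof of Theorem 3.2. The end of that proof shows that its residual lies in $R_\infty$ if $\alpha>\alpha_0$. Together with Theorem 3.2 (ii), this proves (i). Parts (ii) and (iii) follow as in Corollary 3.3. $\square$

If the problem is feasible, then $q^Tu\ge0$ on $K$ by (6). The two cases are then distinguished by one linear program, namely the maximization of $q^Tu$ over $u\in K$ with $\sum_iu_i\le1$. Related conditions on the homogeneous problem are known from the theory of global error bounds for the natural residual, see Luo and Tseng [11], Luo et al. [10] and Gowda [4].

Case (ii) covers many singular matrices. It holds for every $q$ if $K=\{0\}$. It also holds if $M$ is symmetric and $q$ lies in its range, as in nonnegative least squares, since then $K\subseteq\ker M$. Linear programs behave in the opposite way. Consider

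$$\min f(y)\quad\text{subject to}\quad Ay\ge b,\ y\ge0, \tag{12}$$

whose KKT conditions form problem (1) with $x=(y,\lambda)$ and

$$F(y,\lambda)=(\nabla f(y)-A^T\lambda,\ Ay-b). \tag{13}$$

**4.2 Corollary.** *Let $f$ be linear, and let the set of primal–dual solutions of (12) be nonempty and bounded. Then $\Theta_\alpha$ has a half–line of spurious local minimizers for every $\alpha>1$.*

**Proof.** The matrix $M$ is skew–symmetric. By Tucker's theorem [15], there is a vector $u\ge0$ with $Mu\ge0$ and $u+Mu>0$. Thus $0\ne u\in K$. For a solution $x$, identity (6) gives $(x+tu)^TF(x+tu)=t\,q^Tu$. If $q^Tu$ were zero, then $x+tu$ would be a solution for all $t\ge0$, contrary to the assumption. So Theorem 4.1 (iii) applies. $\square$

For strongly convex objectives, the persistent spurious residuals are determined by the constraints alone.

**4.3 Corollary.** *Let $F$ be given by (13) with $f$ real analytic and strongly convex. Then $R_\infty$ is the set of all foot points of*

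$$P=\{(w^1,w^2)\mid \exists\,y:\ y\ge w^1,\ Ay-b\ge w^2\},$$

*and so does not depend on $f$. If*

$$b^Tv\ne0\quad\text{for some } v\ge0\text{ with }A^Tv\le0, \tag{14}$$

*then $\Theta_\alpha$ has a half–line of spurious local minimizers for every $\alpha>1$. Otherwise it has no spurious local minimizer for $\alpha>\alpha_0$.*

**Proof.** The mapping $F$ is monotone. By strong convexity, $L$ consists of the pairs $p=(0,v)$, $m=(-A^Tv,0)$, and for these $p^TF(0)=-b^Tv$. Farkas' lemma gives the stated form of $P$.

The equation $r(y,\lambda)=(w^1,w^2)$ is the KKT system, with multiplier $\lambda-w^2$, for minimizing $f(y)-(w^1+A^Tw^2)^Ty$ subject to $y\ge w^1$ and $Ay-b\ge w^2$. For $(w^1,w^2)\in P$, this program is feasible, strongly convex and linearly constrained, so it has a KKT point. Hence $r(\mathbb{R}^n)=P$, and Corollary 3.3 applies. $\square$

Condition (14) holds whenever the feasible set of (12) is bounded and contains a nonzero point. One may take for $v$ a dual solution of the problem of maximizing $\sum_j y_j$ over that set. For convex quadratic $f$, condition (14) implies case (iii) of Theorem 4.1 even without strong convexity, because $(0,v)\in K$.

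**4.4 Example.** The threshold $\alpha_0$ cannot be chosen independently of $q$. Let

$$M=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad q=(\varepsilon-1,-\varepsilon-1)^T,\qquad\varepsilon>0.$$

Here $K=\{0\}$. On the line $x_1+x_2=1$, we have $F(x)=(\varepsilon,-\varepsilon)^T$. By Theorem 2.5, the points of this line with $x_1>\alpha\varepsilon$ and $x_2\ge-\varepsilon/\alpha$ are spurious local minimizers. Such points exist whenever $\kappa<1/\varepsilon$.

**4.5 Example.** A nonlinear problem can be free of spurious minimizers which its linearization has. Let

$$F(x)=(x_2-x_3,\ 1-x_1,\ x_1+h(x_3))^T,\qquad h(t)=-\tfrac34+\tfrac18\tanh t.$$

This mapping is monotone and analytic, and $x^*=(\frac34,0,0)^T$ solves (1). The pairs in $L$ are $p=(p_1,p_2,0)$, $m=(p_2,-p_1,p_1)$. Hence $P=\{w\mid w_1+w_2\le1\}$, with the foot points $0$ and $w=(\frac12,\frac12,0)^T$.

The equation $r(x)=w$ would force $x_1=\frac12$ and then $F_3(x)<0$, which is impossible. So there are no spurious local minimizers for large $\alpha$. The linearization of $F$ at $x^*$ has the same polyhedron $P$. By Theorem 4.1, it has a half–line of spurious local minimizers for every $\alpha$.

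## 5 Convergence Properties of the Gradient Method

In this section, $F(x)=Mx+q$ is monotone and problem (1) is feasible, hence solvable. We fix $\alpha$ and write $\Theta:=\Theta_\alpha$. Let $\ell$ and $\Lambda$ be Lipschitz constants of $\nabla\varphi$ and $\nabla\Theta$.

**5.1 Algorithm.**

(S.0): Choose $x^0\in\mathbb{R}^n$ and $\sigma,\beta\in(0,1)$. Set $k:=0$.

(S.1): Compute $g^k:=\nabla\Theta(x^k)$.

(S.2): Let $t_k$ be the largest number $t\in\{1,\beta,\beta^2,\dots\}$ with $\Theta(x^k-tg^k)\le\Theta(x^k)-\sigma t\|g^k\|^2$.

(S.3): Set $x^{k+1}:=x^k-t_kg^k$, $k:=k+1$, and return to (S.1).

The usual estimate gives $t_k\ge\underline t:=\min\{1,2\beta(1-\sigma)/\Lambda\}$. Our analysis combines the error bound technique of Luo and Tseng [12] with a length estimate of Łojasiewicz type, see Kurdyka [8]. We need these estimates uniformly on all of $\mathbb{R}^n$.

**5.2 Lemma.** *The set $V$ of values of $\Theta$ at its stationary points is finite, and there is a constant $c>0$ such that*

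$$\operatorname{dist}(\Theta(x),V)\le c\,\|\nabla\Theta(x)\|^2\quad\forall x\in\mathbb{R}^n.$$

**Proof.** The signs of $x_i-\alpha F_i(x)$ and $F_i(x)-\alpha x_i$ divide $\mathbb{R}^n$ into finitely many closed polyhedra $Q$, on each of which $\nabla\Theta$ is affine. It suffices to prove the estimate on each $Q$.

Suppose that $Q$ contains stationary points. They form a polyhedron $S_Q$ on which $\Theta$ has a constant value $\nu_Q$. In particular, $V$ is finite. By Hoffman's theorem [6], $\operatorname{dist}(x,S_Q)\le\tau\|\nabla\Theta(x)\|$ for $x\in Q$ and some constant $\tau$. Hence $|\Theta(x)-\nu_Q|\le\frac12\Lambda\tau^2\|\nabla\Theta(x)\|^2$ on $Q$.

Suppose next that $Q$ contains no stationary point. The polyhedron $\nabla\Theta(Q)$ is closed, so $\|\nabla\Theta\|$ is bounded away from zero on $Q$. Since $0\in V$, it remains to show that $\Theta\le c_1(1+\|\nabla\Theta\|^2)$ for some constant $c_1$.

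Let $\Theta^0$ be the function (2) for $q=0$. Each of its pieces contains the stationary point $0$, so the previous case gives $\Theta^0\le c_2\|\nabla\Theta^0\|^2$. The difference $\nabla\Theta-\nabla\Theta^0$ is bounded, as $\nabla\varphi$ is Lipschitz continuous. Finally, $\varphi\ge0$ implies $\|\nabla\varphi\|^2\le2\ell\varphi$, and therefore

$$\varphi(a,b+q_i)\le\varphi(a,b)+\|\nabla\varphi(a,b)\|\,|q_i|+\tfrac12\ell q_i^2\le2\varphi(a,b)+\ell q_i^2.$$

Thus $\Theta\le2\Theta^0+\ell\|q\|^2$, and the required bound follows. $\square$

**5.3 Theorem.** *Let $F(x)=Mx+q$ be monotone, and let (1) be feasible. For every $\alpha>1$ and every $x^0$, the sequence generated by Algorithm 5.1 converges R–linearly to a stationary point $\bar x$ of $\Theta_\alpha$.*

*(i) If $q^Tu=0$ for all $u\in K$ and $\alpha>\alpha_0$, then $\bar x$ solves (1). Moreover, $\Theta(x^{k+1})\le\theta\,\Theta(x^k)$ for all $k$, where $\theta<1$ does not depend on $x^0$.*

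*(ii) If $q^Tu>0$ for some $u\in K$, then for every $\alpha>1$ there are $\varepsilon,T>0$ such that $\bar x$ is spurious for all starting points $x^0=t(u+e)$ with $t\ge T$ and $\|e\|\le\varepsilon$.*

**Proof.** Put $\Theta_k:=\Theta(x^k)$ and $\nu:=\lim_k\Theta_k$. Since $t_k\le1$, we have $\Theta_k-\Theta_{k+1}\le(1+\Lambda/2)\|g^k\|^2$. By Lemma 5.2,

$$\operatorname{dist}(\xi,V)\le c'\|g^k\|^2\quad\text{for all }\xi\in[\Theta_{k+1},\Theta_k],$$

where $c':=c+1+\Lambda/2$. Hence, if $g^k\neq0$,

$$\int_{\Theta_{k+1}}^{\Theta_k}\frac{d\xi}{\sqrt{\operatorname{dist}(\xi,V)}}\ \ge\ \frac{\Theta_k-\Theta_{k+1}}{\sqrt{c'}\,\|g^k\|}\ \ge\ \frac{\sigma}{\sqrt{c'}}\,\|x^{k+1}-x^k\|.$$

The integral of $\operatorname{dist}(\xi,V)^{-1/2}$ over an interval of length $\Delta$ is at most $2|V|\sqrt{2\Delta}$. Summation gives

$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le\gamma\sqrt{\Theta_k-\nu}, \tag{15}$$

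with $\gamma$ independent of $x^0$ and $k$. So the sequence converges. Its limit $\bar x$ is stationary because $t_k\ge\underline t$, and therefore $\nu\in V$.

For large $k$ we have $\operatorname{dist}(\Theta_k,V)=\Theta_k-\nu$, and (S.2) yields

$$\Theta_{k+1}-\nu\le(1-\sigma\underline t/c)(\Theta_k-\nu). \tag{16}$$

Together with (15), this proves R–linear convergence. In case (i), Theorem 4.1 gives $V=\{0\}$, so $\bar x$ is a solution and (16) holds for all $k$.

In case (ii), note that $\varphi$ and $\nabla\varphi$ vanish at the points $(tu_i,t(Mu)_i)$. For $x^0=t(u+e)$ with $\|e\|\le\varepsilon$, we therefore have

$$\Theta(x^0)\le\tfrac12\ell\left(\|te\|^2+\|tMe+q\|^2\right)\le c_3^2(t\varepsilon+1)^2,$$

with $c_3$ independent of $t$ and $\varepsilon$. By (15),

$$q^T\bar x\ \ge\ t\left(q^Tu-\varepsilon\|q\|(1+\gamma c_3)\right)-\gamma c_3\|q\|.$$

This is positive for small $\varepsilon$ and large $t$. But every solution $x$ of (1) satisfies $q^Tx=-x^TMx\le0$. $\square$

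## 6 The Test Problems of Geiger and Kanzow

The examples used in [3] are problems 34, 35, 66 and 76 of Hock and Schittkowski [5]. We show that all four have spurious local minimizers for every $\alpha>1$.

*Problem 35.* Here

$$f(y)=9-8y_1-6y_2-4y_3+2y_1^2+2y_2^2+y_3^2+2y_1y_2+2y_1y_3,$$

and the only constraint apart from $y\geq0$ is $3-y_1-y_2-2y_3\ge0$. The function $f$ is strongly convex, so $L$ is spanned by the pair $p=(0,0,0,1)^T$, $m=(1,1,2,0)^T$. We obtain $z^\circ=\frac37(1,1,2,1)^T$.

Since $Z$ is one–dimensional, the proof of Theorem 3.2 (i) shows that $z^\circ$ is the only possible nonzero residual of a stationary point. This residual forces $y=(\frac37,\frac37,\frac67)^T$, where $\nabla f(y)=-\frac17(26,24,10)^T$. By Lemma 2.2, the set of all spurious stationary points is the half–line

$$\left\{\left(\tfrac37,\tfrac37,\tfrac67,\lambda\right)^T\ \middle|\ \lambda\ge\tfrac{26+3\alpha}{7}\right\}.$$

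By Theorem 2.5, all of these points except the endpoint are local minimizers. Theorem 5.3 (ii) applies with $u=(0,0,0,1)^T$.

*Problem 76.* This is a convex quadratic program with the constraint $5-y_1-2y_2-y_3-y_4\ge0$. The corresponding unit vector $v$ satisfies (14), so Theorems 4.1 (iii) and 5.3 (ii) apply.

*Problems 34 and 66.* The objective is $-c_1y_1+c_3y_3$ with $(c_1,c_3)=(1,0)$ and $(0.8,0.2)$, respectively. The constraints are $y\ge0$ and

$$y_2-e^{y_1}\ge0,\quad y_3-e^{y_2}\ge0,\quad100-y_1\ge0,\quad100-y_2\ge0,\quad10-y_3\ge0,$$

with multipliers $\lambda_1,\dots,\lambda_5$. The Jacobian of the KKT mapping is not positive semidefinite if $\lambda_1<0$ or $\lambda_2<0$. So the mapping is not monotone on $\mathbb{R}^8$, but Lemma 2.4 is still available. Take

$$y=(\ln\ln5,\ \ln5,\ 5)^T,\quad\lambda_1=\frac{c_1}{\ln5},\quad\lambda_2=\frac{\lambda_1}{5},\quad\lambda_3=\lambda_4=0,\quad\lambda_5>5\alpha+\frac18.$$

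Only two components of the residual are nonzero, namely $y_3=5$ and $10-y_3=5$. Condition (7) holds since $\lambda_2<\frac18$. The function considered in Lemma 2.4 is $5(10-y_3)+5y_3=50$, which is constant. Hence these points are spurious local minimizers.

The difference observed in [3] is therefore not a difference in the existence of spurious minimizers. In all four examples, a linear constraint produces them. For problems 34 and 66 with $\alpha=1.1$, the half–line above lies in the region $\lambda_5>5.5$, whereas no starting vector used in [3] for these problems has a component larger than $4$. This may be why it was not found, but we prove nothing about those particular runs.

## 7 Final Remarks

For monotone analytic problems, spurious local minimizers of the implicit Lagrangian arise only from the directions in which $F$ is affine and skew. Increasing $\alpha$ removes all of their residuals except the attained foot points of one polyhedron. Nonlinearity can help in two ways: it can make $L$ smaller, and it can remove a foot point from the range of the natural residual, as in Example 4.5.

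Two restrictions should be kept in mind. For nonlinear $F$, we have classified the local minimizers but not all stationary points. For instance, $F(x)=(x-1)^3-1$ has $L=\{0\}$, and yet $x=1$ is stationary for every $\alpha$. Furthermore, KKT mappings with nonlinear constraints are in general monotone only for nonnegative multipliers, and Theorem 3.2 does not cover them. It would be interesting to find the corresponding classification for that case.
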